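# The Fairness Threshold for Feature-based Individually Fair k-Clustering Is 1/k

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-based individual fairness asks that every point $v$ share its cluster with at least $m_v$ points similar to it. We determine which fraction $\beta$ of these demands can be guaranteed to every point at a bounded loss in clustering cost. When the demands are at least logarithmic and within a constant factor of one another, there is a sharp threshold at $\beta=1/k$. For $\beta=(1-\varepsilon)/k$ we give a constant-factor approximation of the cost, with a constant independent of $k$. For every fixed $k\ge2$ and $\beta>1/k$, approximating the cost within $n^{1-\varepsilon}$ is NP-hard, even for equal demands and points on a line. This lower bound is essentially tight, and neither condition on the demands can be dropped. For demands of arbitrary spread, our algorithm is an $O(\sqrt n)$-approximation. The lower bound rests on a hardness theorem of independent interest: it is NP-hard to tell whether a hypergraph can be list-colored with all edges nearly monochromatic, or whether every list coloring splits some edge almost evenly among all $k$ colors.

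## 1 Introduction

Clustering is used to group people for recommendations and for the allocation of services, so its effect on each person matters. Much of the work on fair clustering protects demographic groups [CKLV17, BCFN19]. Individual fairness, introduced for classification by Dwork et al. [DHP+12], asks instead that similar people be treated alike.

Kar, Kosan, Mandal, Medya, Silva, Dey and Sanyal [KKM+21] adapted this principle to clustering. In their model, similarity is determined by features that may be unrelated to the clustering metric, and each point $v$ demands $m_v$ similar points in its own cluster. They proved that the problem is inapproximable without the triangle inequality. For metrics, they ruled out only an FPTAS. They also proposed a rounding algorithm intended to meet about a $1/k$ fraction of every demand at a constant-factor loss in cost.

This leaves the main question about the model open: *how much fairness can an efficient algorithm give to every individual while still producing a good clustering?* One might hope to remove the factor $1/k$. We show that it is the exact threshold.

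Both directions need new arguments. The analysis of the rounding algorithm in [KKM+21, Theorem 4] has a gap, and we show that its stated guarantee is unattainable unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Contributions.** Call a clustering $\beta$-fair if every point $v$ has at least $\beta m_v$ similar points in its cluster. Let $\Delta$ be the ratio of the largest demand to the smallest. Our results hold for $k$-median, $k$-means and every fixed power of the distance.

- **Hardness above the threshold.** For every fixed $k\ge2$ and $\beta>1/k$, it is NP-hard to find a $\beta$-fair clustering of cost at most $n^{1-\varepsilon}\,\mathrm{OPT}$, even when $\Delta=1$ (Theorem 2). For fixed $k$, the ratio $O(n)$ is achievable with exact fairness (Theorem 5).
- **An algorithm up to the threshold.** If all demands are $\Omega(\varepsilon^{-2}\log n)$, we find a $\frac{1-\varepsilon}{k}$-fair clustering of cost $O(\min\{\Delta,\sqrt n\})\,\mathrm{OPT}$, for arbitrary $k$. For fixed $k\ge3$ we also reach $\beta=1/k$ exactly (Theorem 4).
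- **Necessity of the assumptions.** With small logarithmic demands, or with unbounded $\Delta$, no constant $\beta>0$ admits a constant cost ratio (Theorem 3).
- **Hardness of near-consensus.** The main technical result is an optimal gap, with perfect completeness, for a hypergraph list-coloring problem (Theorem 1). It is an ordinary NP-hardness result.

**Related Work.** Jung, Kannan and Lutz [JKL20] introduced a different individual guarantee, in which each point needs a nearby center. Bicriteria algorithms for it appear in [MV20, VY22]. That notion constrains the centers, whereas the one studied here constrains the membership of the clusters. Our first step, fixing the centers with an unconstrained algorithm, is due to Bera et al. [BCFN19] and was adapted to this problem in [KKM+21]. We also use the linear program of [KKM+21], with one added restriction.

Without costs, the constraints are those of satisfactory partition [BTV06]. Our repair procedure combines degeneracy arguments, familiar from that area [Sti96], with radii that grow as in Jain and Vazirani [JV01]. Its analysis uses a simple sparse cover in the spirit of [AP90].

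The closest precursors of Theorem 1 are due to Ene and Vondrák [EV14] and Mirzakhani and Vondrák [MV15]. They connect Sperner colorings to hypergraph labeling with lists, and obtain Unique Games hardness for minimizing the number of non-monochromatic edges. We need a promise that holds for *every* edge, since a single violated demand makes a clustering infeasible. This makes our problem a promise constraint satisfaction problem, like those in [AGH17, BWŽ21]. Our proof adapts Friedgut's junta argument [Fri98] to an $\ell_\infty$ version of Talagrand's convex distance [Tal95]. The duality we use for this distance is the one between fractional block sensitivity and fractional certificates [Aar08, Tal13].

## 2 Preliminaries

The input contains a set $V$ of $n$ points, a set $F$ of facilities, a metric $d$ on $V\cup F$ and an integer $k\ge2$. Distinct points may share a location. A clustering is a map $\phi:V\to F$ that uses at most $k$ facilities. For a fixed integer $p\ge1$, its cost is
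$$\mathrm{Cost}(\phi)=\sum_{v\in V}d(v,\phi(v))^p .$$

### 2.1 Similarity

Each point $v$ has a feature vector $X_v$. Distinct points $u,v$ are *similar* if $e^{-d'(X_u,X_v)}>\gamma$, where $d'$ is a distance on features and $\gamma$ is a parameter. This defines an undirected graph on $V$. We write $\Gamma(v)$ for the set of neighbors of $v$, $e(X)$ for the number of edges inside $X$, and $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$.

Every graph arises in this way. Use one binary feature per edge to record incidence, and add private features until each vector has exactly $n$ ones. Squared Euclidean distances are then $2n-2$ for adjacent pairs and $2n$ for the others, and a suitable $\gamma$ separates the two values. We therefore describe instances by their graphs.

### 2.2 Individual Fairness

Each point has an integer demand $m_v\le|\Gamma(v)|$. For positive demands, let $\Delta=\max_v m_v/\min_v m_v$.

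**Definition 1 ($\beta$-fairness).** A clustering $\phi$ is *$\beta$-fair* if, for every $v\in V$,
$$|\{u\in\Gamma(v):\phi(u)=\phi(v)\}|\ge\beta m_v .$$
It is *fair* if it is $1$-fair.

**Definition 2 (Individually Fair Clustering, IFC [KKM+21]).** Find a fair clustering of minimum cost. This cost is denoted by $\mathrm{OPT}$. An *$(\alpha,\beta)$-approximation* is a $\beta$-fair clustering of cost at most $\alpha\cdot\mathrm{OPT}$.

## 3 Results

We begin with the lower bounds and then give the algorithms that match them. All our hard instances have $|F|=k$, so the lower bounds also apply when the centers are given.

### 3.1 Hardness Results

Consider a hypergraph in which every vertex $x$ has a nonempty list $\Lambda(x)\subseteq[k]$. A *list coloring* gives each vertex a color from its list. A *fractional list coloring* gives each $x$ a probability vector $f(x)\in\mathbb R^k$ supported on $\Lambda(x)$.

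**Definition 3 ($(k,\varepsilon)$-Near-Consensus).** Given an $r$-uniform hypergraph with lists, distinguish the following cases.

- **Yes:** in some list coloring, every edge has at least $(1-\varepsilon)r$ vertices of one color.
- **No:** for every fractional list coloring $f$, some edge $e$ satisfies $\frac1r\sum_{x\in e}f(x)_c\le\frac1k+\varepsilon$ for all $c\in[k]$.

**Theorem 1.** *For every $k\ge2$ and $0<\varepsilon<1/4$ there is an $r$ for which $(k,\varepsilon)$-Near-Consensus is NP-hard.*

The proof is in Appendix A. The value $1/k$ is optimal by the pigeonhole principle. The loss $\varepsilon$ in the Yes case is also necessary, since exact agreement can be decided by intersecting the lists in each connected component.

To enforce lists in a clustering instance, we use graphs from which no small set of points can leave together. The construction is a standard one based on the moment curve (compare [Wen91]).

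**Lemma 1.** *Let $q>t$ be a prime. One can construct a $q$-regular graph on $2q^t$ vertices in which every nonempty subgraph of minimum degree at least $h>t$ has at least $(h-t)^t/t!$ vertices.*

*Proof.* Take two copies of $\mathbb F_q^t$. For each $s\in\mathbb F_q$, join $a$ on the left to $a+(s,s^2,\dots,s^t)$ on the right, and call $s$ the parameter of this edge. From a fixed vertex of the subgraph there are at least $(h-t)^t$ walks of length $t$ in the subgraph with distinct parameters.

Suppose two of these walks have the same endpoint. Let $O,E$ and $O',E'$ be their sets of parameters at odd and even steps. The multisets $O+E'$ and $O'+E$ have size $t$ and the same first $t$ power sums. By Newton's identities they are equal. Since $O\cap E=\emptyset$, we get $O=O'$ and then $E=E'$. So each endpoint is reached by at most $t!$ walks. ∎

**Theorem 2.** *Fix $k\ge2$, $\beta\in(1/k,1]$ and $\varepsilon>0$. It is NP-hard to compute an $(n^{1-\varepsilon},\beta)$-approximation for IFC. This holds even if all points and facilities lie at the sites $1,\dots,k$ of the real line and all points have the same demand $m=n^{\Omega(1)}$.*

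*Proof.* Choose $\varepsilon_0\in(0,1/4)$ with $(1/k+\varepsilon_0)/(1-\varepsilon_0)<\beta$, and an integer $t>\max\{2,2/\varepsilon\}$. Take an $r$-uniform instance $(\mathcal V,\mathcal E)$ of $(k,\varepsilon_0)$-Near-Consensus. Let $q$ be a sufficiently large prime of polynomial size, with $q\ge2|\mathcal V|$ and $\beta q>|\mathcal E|$. There is one facility at each site, and every demand is $q$. The points are of three kinds.

- **Anchors.** At each site $c$, place a copy $G_c$ of the graph in Lemma 1.
- **Voters.** For each $x\in\mathcal V$, place a group of $g=\lceil q/((1-\varepsilon_0)r)\rceil$ points at site $1$. Join each of them to $q$ anchors of $G_c$ for every $c\in\Lambda(x)$. There are at most $q^2$ voters and $t\ge3$, so we can arrange that each anchor has at most one voter neighbor.
- **Judges.** For each $e\in\mathcal E$, place one point at site $1$ and join it to all voters of all $x\in e$.

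Thus $n=\Theta(q^t)$.

In the Yes case, leave the anchors at their sites. Send the voters of $x$ to the color of $x$, and each judge to the dominant color of its edge. This clustering is fair and costs $O(q^2)$.

In the No case, consider any $\beta$-fair clustering. Suppose that every anchor is assigned to its own site. A voter assigned outside its list would then have only judges as neighbors in its cluster, and there are fewer than $\beta q$ judges. So the distributions of the voter groups over the sites form a fractional list coloring. Some judge therefore has at most $(1/k+\varepsilon_0)rg<\beta q$ neighbors in every cluster, a contradiction.

Hence some $G_c$ has anchors assigned away from $c$. These anchors induce a subgraph of minimum degree at least $\beta q-1$. By Lemma 1 there are $\Omega(q^t)$ of them, and each costs at least $1$. The gap between the two cases is $\Omega(q^{t-2})=\Omega(n^{1-2/t})$, which exceeds $n^{1-\varepsilon}$. ∎

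The next theorem explains the two conditions on the demands in our algorithm.

**Theorem 3.** *Let $k=2$ and fix any $\beta\in(0,1]$.*

*(a) For every $\varepsilon>0$ there is a $c>0$ such that computing an $(n^{1-\varepsilon},\beta)$-approximation is NP-hard, even if all points have the same demand $m\ge c\log n$.*

*(b) For every constant $K\ge1$, computing a $(K,\beta)$-approximation is NP-hard, even if all demands are $n^{\Omega(1)}$.*

The proof is in Appendix B.

**Remark.** Theorem 4 of [KKM+21] states a randomized $(1+\delta,\frac{1-\varepsilon}{k})$-approximation for given centers whenever all demands are $\Omega(k\varepsilon^{-2}\log n)$. By part (b), this would imply $\mathsf{NP}\subseteq\mathsf{BPP}$. The proof there applies a Chernoff bound to the events $\phi(u)=\phi(v)$ for $u\in\Gamma(v)$. These events all depend on $\phi(v)$ and are not independent.

### 3.2 Algorithmic Results

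**Theorem 4.** *Let $\varepsilon\in(0,1)$ and suppose all demands are at least $64\varepsilon^{-2}\ln(4n)$. There is a randomized polynomial-time algorithm that, with probability at least $1/2$, computes an*
$$\Big(O\big(\min\{\Delta,\sqrt n\}\big),\ \frac{1-\varepsilon}{k}\Big)\text{-approximation}$$
*for IFC. Here $k$ is part of the input, and the hidden constant depends only on $p$ and $\varepsilon$.*

*If $k\ge3$ and all demands are at least $64k^2\ln(4n)$, the fairness can be raised to $1/k$, with a constant that depends on $p$ and $k$.*

The algorithm fixes the centers, rounds a linear program, and then repairs the rounded assignment. Its output always meets the fairness guarantee, so repetition boosts the success probability.

**Fixing the centers.** Let $S$, with $|S|\le k$, be the centers returned by a constant-factor approximation for clustering without fairness constraints [GT08]. Let $\mathrm{OPT}_S$ be the minimum cost of a fair assignment to $S$.

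As in [BCFN19, KKM+21], we have $\mathrm{OPT}_S=O(\mathrm{OPT})$. Indeed, move each cluster of an optimal clustering $\phi^*$ to the member of $S$ nearest to its center. Merging clusters preserves fairness, and each $v$ ends within distance $2d(v,\phi^*(v))+d(v,S)$ of its new center.

**Rounding.** Let $N(v,f)$ be the sum of the $m_v$ smallest values of $d(u,f)^p$ over $u\in\Gamma(v)$. Let $B$ be the least value for which the following system, in variables $x_{vf}\ge0$ with $v\in V$ and $f\in S$, is feasible:
$$\sum_f x_{vf}=1,\qquad \sum_{u\in\Gamma(v)}x_{uf}\ge m_vx_{vf},\qquad \sum_{v,f}d(v,f)^px_{vf}\le B,\qquad x_{vf}=0\ \text{ if }N(v,f)>B .$$
We find $B$ by solving one linear program for each value of $N(v,f)$. An optimal fair assignment to $S$ shows that $B\le\mathrm{OPT}_S$.

Independently for each $v$, choose $\sigma(v)=f$ with probability $x_{vf}$. For a parameter $\zeta\in(0,1/2]$, put $w_v=(1-\zeta)m_v$. Let $r_v$ be the least $r$ such that at least $w_v$ neighbors $u$ of $v$ satisfy $d(\sigma(u),\sigma(v))\le r$. The assignment $\sigma$ may be far from fair, but it keeps enough neighbors of each point nearby.

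**Lemma 2.** *Suppose all demands are at least $16\zeta^{-2}\ln(4n)$, and let $B'=2^{p+2}B/\zeta$. With probability at least $1/2$,*
$$\mathrm{Cost}(\sigma)\le4B,\qquad \sum_v r_v^p\le B',\qquad m_vr_v^p\le B'\ \text{ for all }v .$$

*Proof.* The first bound fails with probability at most $1/4$, by Markov's inequality.

Let $c_v=\sum_f d(v,f)^px_{vf}$ and $S_v=\{f\in S:d(v,f)^p\le2c_v/\zeta\}$. Then $\sum_{f\in S_v}x_{vf}\ge1-\zeta/2$. So the expected number of $u\in\Gamma(v)$ with $\sigma(u)\in S_v$ is at least $(1-\zeta/2)m_v$. The set $S_v$ is not random, so this number is a sum of independent indicators. It is less than $w_v$ with probability at most $e^{-\zeta^2m_v/16}\le1/(4n)$.

Assume that none of these failures occurs. Then $r_v\le d(v,\sigma(v))+(2c_v/\zeta)^{1/p}$, which gives $\sum_v r_v^p\le2^{p-1}(4B+2B/\zeta)\le B'$.

Finally, $N(v,\sigma(v))\le B$. The $m_v$ neighbors $u$ that define this quantity therefore satisfy $\sum_u d(\sigma(u),\sigma(v))^p\le2^{p-1}(4B+B)$. At least $\zeta m_v$ of the terms are at least $r_v^p$. This gives the third bound. ∎

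**Repair.** Moving an unsatisfied point can make its neighbors unsatisfied in turn. We avoid such cascades by assigning points only in sets that support themselves, and by never moving them again.

The procedure takes targets $0<b_v\le m_v/k$ and a metric $\rho$ on $S$. Write $\mathrm{Ball}(f,r)=\{g\in S:\rho(f,g)\le r\}$.

> **Algorithm 1: Core Growth**
>
> 1. Set $U=V$, and $C_f=\emptyset$ for all $f\in S$.
> 2. For each distance $r$ occurring in $(S,\rho)$, in increasing order starting from $0$, repeat the following while possible.
>    - Find $f\in S$ and a nonempty $X\subseteq U$ such that $\sigma(X)\subseteq\mathrm{Ball}(f,r)$ and every $v\in X$ has at least $b_v$ neighbors in $X\cup C_f$.
>    - Move $X$ from $U$ to $C_f$, and set $t_v=r$ for all $v\in X$.
> 3. Return the clusters $(C_f)_{f\in S}$.

For a given $f$, the largest admissible $X$ is found by starting from all eligible points and repeatedly deleting those that miss their targets. So the algorithm runs in polynomial time.

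For real $r\ge0$, let $U_r$ and $C_f(r)$ be the sets obtained after all distances at most $r$ have been processed. For every nonempty $X\subseteq U_r$ with $\sigma(X)\subseteq\mathrm{Ball}(f,r)$, we have
$$e(X)+e(X,C_f(r))<\sum_{v\in X}b_v. \tag{1}$$
To see this, note that no nonempty subset of $X$ is admissible. We can therefore delete the points of $X$ one at a time, each having fewer than $b_v$ neighbors among $C_f(r)$ and the remaining points.

**Claim 1.** *Algorithm 1 assigns every point $v$ and gives it at least $b_v$ neighbors in its cluster.*

*Proof.* Clusters only grow, so assigned points keep their targets. Suppose $U\ne\emptyset$ at the end. All balls then equal $S$. Averaging (1) over $f\in S$ with $X=U$, and using $k\ge\max\{2,|S|\}$, gives
$$\sum_{v\in U}\frac{|\Gamma(v)|}{k}\le e(U)+\frac{e(U,V\setminus U)}{|S|}<\sum_{v\in U}b_v .$$
This contradicts $b_v\le m_v/k\le|\Gamma(v)|/k$. ∎

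It remains to bound the radii $t_v$. Define
$$W(r)=\sum_{v:\,t_v>r}w_v,\qquad Z(r)=\sum_{v:\,r_v>r}w_v .$$

For small $k$ we use the bottleneck metric $\hat d$. Here $\hat d(f,g)$ is the minimum, over paths from $f$ to $g$ through $S$, of the length of the longest hop. It satisfies $\hat d\le d\le k\hat d$, and its balls of any given radius partition $S$.

**Claim 2.** *Let $\rho=\hat d$. If $b_v=(1-\zeta)w_v/k$, then $W(r)\le Z(r)/\zeta$. The same bound holds if $k\ge3$, $\zeta=1/(2k)$ and $b_v=m_v/k$.*

*Proof.* If $S$ is a single ball of radius $r$, then $W(r)=0$ by Claim 1. Otherwise every ball $K$ of radius $r$ has at most $k-1$ facilities. Put $X=U_r\cap\sigma^{-1}(K)$ and $C=\bigcup_{f\in K}C_f(r)$. Averaging (1) over $f\in K$ gives
$$\sum_{v\in X}\left(\frac{|\Gamma(v)\cap X|}{2}+\frac{|\Gamma(v)\cap C|}{|K|}\right)\le\sum_{v\in X}b_v .$$
Every point of $\sigma^{-1}(K)$ lies in $X\cup C$. So if $r_v\le r$, the summand of $v$ on the left is at least $w_v/\kappa$, where $\kappa=\max\{2,k-1\}\le k$. Summing over all balls yields
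$$\frac{W(r)-Z(r)}{\kappa}\le\sum_{v\in U_r}b_v .$$
In the first case this gives $W-Z\le(1-\zeta)W$. In the second it gives $W-Z\le\frac{k-1}{k-1/2}W$, that is, $W\le(2k-1)Z$. ∎

For large $k$ we keep the original metric, which avoids the distortion $k$.

**Claim 3.** *Let $\rho=d$ and $b_v=(1-\zeta)w_v/k$. Then*
$$W(r)\le Z(r/6)+\frac{4}{\zeta\sqrt k}\,W(r/2).$$

*Proof.* Put $s=r/6$. Call an edge $uv$ *short* if $d(\sigma(u),\sigma(v))\le s$, and let $E$ be the number of short edges inside $U_{r/2}$.

A point $v\in U_r$ with $r_v\le s$ has at least $w_v$ short edges. If the other endpoint of such an edge is outside $U_{r/2}$, it belongs to some $C_f(r)$ with $d(f,\sigma(v))\le r/2+s\le r$. By (1) with $X=\{v\}$, each such cluster contains fewer than $b_v$ neighbors of $v$. Thus at least $w_v-kb_v=\zeta w_v$ short edges of $v$ lie inside $U_{r/2}$, and
$$E\ge\tfrac\zeta2\,\big(W(r)-Z(s)\big).$$

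For an upper bound, call a facility $f$ *crowded* if $|\mathrm{Ball}(f,s)|>\sqrt k$. Choose a maximal family of crowded facilities whose balls of radius $s$ are disjoint. It has at most $\sqrt k$ members, and every crowded facility is within $2s$ of one of them. Consider the following subsets of $U_{r/2}$:

- for each chosen $g$, the points that $\sigma$ maps into $\mathrm{Ball}(g,3s)$;
- for each $f\in S$, the points that $\sigma$ maps to uncrowded facilities of $\mathrm{Ball}(f,s)$.

A short edge with an endpoint at a crowded facility lies in a set of the first kind. Every other short edge lies in a set of the second kind. Each point belongs to at most $2\sqrt k$ of the sets. By (1) at radius $r/2=3s$, each set $X$ has $e(X)\le\sum_{v\in X}w_v/k$. Hence $E\le2W(r/2)/\sqrt k$, and the claim follows. ∎

*Proof of Theorem 4.* For the first statement, take $\zeta=\varepsilon/2$ and $b_v=(1-\zeta)w_v/k\ge(1-\varepsilon)m_v/k$. Let $k_0=(8\cdot4^p/\zeta)^2$. Run Algorithm 1 with $\rho=d$ if $k\ge k_0$, and with $\rho=\hat d$ otherwise. For the second statement, take $\zeta=1/(2k)$, $b_v=m_v/k$ and $\rho=\hat d$. In both cases Claim 1 gives the fairness guarantee.

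Assume that the bounds of Lemma 2 hold. Each $v$ is assigned within distance $O(t_v)$ of $\sigma(v)$, so it suffices to prove $\sum_vt_v^p=O(\min\{\Delta,\sqrt n\})B'$.

Put $\theta=4^{-p}/2$. In every case, Claims 2 and 3 give $W(r)\le Z(r/6)/\zeta+\theta W(r/2)$. Since $W$ is bounded, iteration yields
$$W(r)\le\frac1\zeta\sum_{j\ge0}\theta^j\,Z\Big(\frac{r}{6\cdot2^j}\Big). \tag{2}$$
Integrating (2) against $p\,r^{p-1}dr$ gives
$$\sum_vw_vt_v^p\le\frac{2\cdot6^p}{\zeta}\sum_vw_vr_v^p .$$
Hence $\sum_vt_v^p=O(\Delta B')$.

For the other bound, Lemma 2 shows that at most $B'/r^p$ points have $r_v>r$, and that each of them has $w_v\le B'/r^p$. So $Z(r)\le(B'/r^p)^2$. By (2), $W(r)\le(cB'/r^p)^2$ for a constant $c$. All $w_v$ are at least $1$, so $|U_r|\le\min\{n,W(r)\}$. Substituting $y=r^p$,
$$\sum_vt_v^p\le\int_0^\infty\min\{n,(cB'/y)^2\}\,dy=2cB'\sqrt n .\qquad∎$$

Finally, a simple algorithm shows that the exponent in Theorem 2 is optimal.

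**Theorem 5.** *IFC has a polynomial-time $(O(k^pn),1)$-approximation.*

*Proof.* Let $\nu(v)$ be the member of $S$ nearest to $v$. For each distance $r$ of $\hat d$, choose one representative from each $\hat d$-ball of radius $r$, and send $v$ to the representative of the ball containing $\nu(v)$. Return the cheapest fair clustering among these.

Let $\phi_S$ attain $\mathrm{OPT}_S$, and consider $r=\max_v\hat d(\nu(v),\phi_S(v))\le2\,\mathrm{OPT}_S^{1/p}$. The clustering for this $r$ is obtained by merging clusters of $\phi_S$, so it is fair. Every point is within $(2k+1)\mathrm{OPT}_S^{1/p}$ of its center. ∎

## 4 Conclusion

For fixed $k$ and comparable demands of at least logarithmic size, the approximability of feature-based individually fair clustering changes abruptly at $\beta=1/k$. Below this value the cost can be approximated within a constant. Above it, relaxing fairness gives essentially no advantage over meeting every demand in full.

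Our results do not cover the single boundary case $k=2$, $\beta=1/2$. For demands of unbounded spread, they place the best cost ratio below the threshold between superconstant and $O(\sqrt n)$, without determining it.

## References

[Aar08] S. Aaronson. Quantum certificate complexity. *JCSS*, 2008.

[AGH17] P. Austrin, V. Guruswami, J. Håstad. $(2+\varepsilon)$-SAT is NP-hard. *SIAM J. Comput.*, 2017.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

[Alo21] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.

[AP90] B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.

[BCFN19] S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.

[BTV06] C. Bazgan, Z. Tuza, D. Vanderpooten. The satisfactory partition problem. *Discrete Appl. Math.*, 2006.

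[BWŽ21] A. Brandts, M. Wrochna, S. Živný. The complexity of promise SAT on non-Boolean domains. *ACM ToCT*, 2021.

[CKLV17] F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. *NeurIPS*, 2017.

[DHP+12] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, R. Zemel. Fairness through awareness. *ITCS*, 2012.

[EV14] A. Ene, J. Vondrák. Hardness of submodular cost allocation: lattice matching and a simplex coloring conjecture. *APPROX*, 2014.

[Fri98] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

[GT08] A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.

[Hås01] J. Håstad. Some optimal inapproximability results. *JACM*, 2001.

[JKL20] C. Jung, S. Kannan, N. Lutz. Service in your neighborhood: fairness in center location. *FORC*, 2020.

[JV01] K. Jain, V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *JACM*, 2001.

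[KKM+21] D. Kar, M. Kosan, D. Mandal, S. Medya, A. Silva, P. Dey, S. Sanyal. Feature-based individual fairness in $k$-clustering. arXiv:2109.04554.

[MV15] M. Mirzakhani, J. Vondrák. Sperner's colorings, hypergraph labeling problems and fair division. *SODA*, 2015.

[MV20] S. Mahabadi, A. Vakilian. Individual fairness for $k$-clustering. *ICML*, 2020.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Raz98] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[Sti96] M. Stiebitz. Decomposing graphs under degree constraints. *J. Graph Theory*, 1996.

[Tal13] A. Tal. Properties and applications of Boolean function composition. *ITCS*, 2013.

[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[VY22] A. Vakilian, M. Yalçıner. Improved approximation algorithms for individually fair clustering. *AISTATS*, 2022.

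[Wen91] R. Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *JCTB*, 1991.

## A Proof of Theorem 1

A Label Cover instance consists of a biregular bipartite graph $(\mathcal U,\mathcal W,E)$, disjoint alphabets $L$ for $\mathcal U$ and $R$ for $\mathcal W$, and a map $\pi_e:R\to L$ for each edge. A labeling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $w$ to the label of $u$. The *value* of the instance is the largest fraction of edges that one labeling satisfies. For every $s>0$ there are constant-size alphabets for which it is NP-hard to distinguish value $1$ from value at most $s$ [ALM+98, Raz98].

The idea is as follows. Along each of $k-1$ Label Cover edges, we interpolate from the constant function $0$ to the constant function $1$. A fixed-point argument on the resulting grid finds a cell where all colors balance. To turn this cell into a hyperedge, we must keep the influential coordinates fixed while we interpolate. Label Cover soundness lets us fix them to $0$ at one end and to $1$ at the other without conflict. Fixing coordinates can make new ones influential, and Lemma 4 shows that this process can be stopped after boundedly many rounds.

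### A.1 Two lemmas on product spaces

Let $\Omega$ be a finite product of finite sets. For nonempty $A\subseteq\Omega$ and $z\in\Omega$, define
$$D_A(z)=\min_\nu\ \max_i\ \Pr_{y\sim\nu}[y_i\ne z_i],$$
where $\nu$ ranges over distributions on $A$. An empty maximum is $0$, and we set $D_\emptyset=1$.

Suppose $D_A(z)>\eta>0$. By the minimax theorem there is a measure $\omega$ on the coordinates, of total mass at most $1$, such that
$$\omega(\{i:y_i\ne z_i\})>\eta\quad\text{for all }y\in A .$$
We call $\omega$ a *certificate*. If $A$ is empty, we take $\omega=0$.

**Lemma 3.** *For all $\alpha,\delta\in(0,1)$ there is an integer $J(\alpha,\delta)$ with the following property. Let $\Omega$ carry a product measure in which every value of every coordinate has probability at least $\alpha$, and let $A\subseteq\Omega$. Then some $\psi:\Omega\to[0,1]$ that depends on at most $J(\alpha,\delta)$ coordinates satisfies $\mathbb E|D_A-\psi|\le\delta$.*

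*Proof.* Assume $A\ne\emptyset$ and write $D=D_A$. Suppose that for each of $t$ different coordinates, changing that coordinate alone can lower $D(z)$ by at least $a$. Mixing the $t$ optimal distributions uniformly shows that $D(z)\le D(z)-a+1/t$. So the $t$-th largest possible decrease at $z$ is at most $1/t$.

Let $D_i=D-\mathbb E_iD$, where $\mathbb E_i$ averages over coordinate $i$, and let $I_i=\mathbb E|D_i|^{4/3}$. Let $z^{(i)}$ be $z$ with coordinate $i$ resampled. By Jensen's inequality and symmetry,
$$\sum_iI_i\le2\,\mathbb E\sum_i\big(D(z)-D(z^{(i)})\big)_+^{4/3}\le2\sum_{t\ge1}t^{-4/3}\le8 .$$
Since $|D_i|\le1$, we also have $\sum_i\|D_i\|_2^2\le8$. Hence the components of degree above $\ell$ in the orthogonal (Efron–Stein) decomposition of $D$ have total squared norm at most $8/\ell$.

Hypercontractivity gives $\|g\|_4\le(9/\alpha)^{\ell/4}\|g\|_2$ for every $g$ of degree at most $\ell$ [OD14, Chapter 10]. By duality, $\|g^{\le\ell}\|_2\le(9/\alpha)^{\ell/4}\|g\|_{4/3}$ for every $g$.

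Let $J=\{i:I_i>\tau\}$, so that $|J|\le8/\tau$, and let $\psi=\mathbb E[D\mid z_J]$. Then
$$\|D-\psi\|_2^2\le\frac8\ell+\sum_{i\notin J}\|D_i^{\le\ell}\|_2^2\le\frac8\ell+(9/\alpha)^{\ell/2}\sum_{i\notin J}I_i^{3/2}\le\frac8\ell+8(9/\alpha)^{\ell/2}\sqrt\tau .$$
Choose $\ell$, and then $\tau$, to make this at most $\delta^2$. ∎

**Lemma 4.** *For all $Q\in\mathbb N$ and $\eta>0$ there is an $N$ with the following property. Let $A_1,\dots,A_Q$ partition $\Omega$, with empty parts allowed. Let $z^1,\dots,z^N$ be a sequence along which each coordinate changes at most once. Then $D_{A_{\langle j\rangle}}(z^j)\le\eta$ for some $j$, where $\langle j\rangle\in[Q]$ is the residue of $j$ modulo $Q$.*

*Proof.* Suppose not, and take a certificate for each $j$. Divide the sequence into rounds of $Q$ consecutive terms. Let $\omega^a$ be the sum of the certificates in round $a$, so its mass is at most $Q$. Let $I[a,b]$ be the set of coordinates that are not constant over rounds $a,\dots,b$. Disjoint intervals of rounds give disjoint sets, and $I[a,c]=I[a,b]\cup I[b,c]$ for $a<b<c$.

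Put $\gamma=\eta/(2Q)$. Color a triple $a<b<c$ red if $\omega^a(I[b,c])>\gamma$. Otherwise color it blue if $\omega^c(I[a,b])>\gamma$, and green if neither holds.

A set of rounds with only red triples has at most $2\lceil Q/\gamma\rceil$ members. Otherwise its first round would give mass more than $\gamma$ to each of $\lceil Q/\gamma\rceil$ disjoint sets. The same bound holds for blue, using the last round. So for large $N$, Ramsey's theorem gives $2Q$ rounds with only green triples.

Let $a_1<\dots<a_Q$ be every second one of these rounds. Let $x^q$ be the $q$-th term of round $a_q$, and let $\omega_q$ be its certificate, which is a certificate for $A_q$. For $q<q'$, let $b$ be one of the $2Q$ rounds lying strictly between $a_q$ and $a_{q'}$. Then
$$\sum_{i:\,x^q_i\ne x^{q'}_i}\min\{\omega_q(i),\omega_{q'}(i)\}\le\omega_{q'}(I[a_q,b])+\omega_q(I[b,a_{q'}])\le2\gamma .$$

Define $y\in\Omega$ by $y_i=x_i^q$, where $q$ maximizes $\omega_q(i)$. For every $q$ we then have $\omega_q(\{i:y_i\ne x^q_i\})\le2\gamma Q=\eta$. So $y$ belongs to no $A_q$, a contradiction. ∎

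### A.2 The reduction

**Constants.** Partition the probability simplex in $\mathbb R^k$ into finitely many *types* $1,\dots,Q$, so that vectors of one type have the same support and differ by at most $\varepsilon/2$ in each entry. Fix a vector $g^q$ of each type $q$. Put
$$T=\lceil20k/\varepsilon\rceil,\qquad\eta=1/T,\qquad\alpha=1/(2T),\qquad\mathcal T=\{0,\dots,3T\}^{k-1}.$$
Let $N$ be given by Lemma 4 for $Q$ and $\eta$. Put $M=N|\mathcal T|$ and $\delta=\eta^{N+1}/(2N)$. Define $h_0=0$ and, for $j=1,\dots,M$,
$$\delta_j=\delta\alpha^{h_{j-1}},\qquad h_j=h_{j-1}+2Q|\mathcal T|\,J(\alpha,\delta_j).$$
All these constants depend only on $k$ and $\varepsilon$. Take a Label Cover instance with $s=1/(kh_M^2)$, and let
$$r=\big\lceil2(2^{|L|}+2^{|R|})^{k-1}/\varepsilon\big\rceil .$$

**Vertices.** A *query* is a pair $(u,x)$ with $u\in\mathcal U$ and $x\in\{0,1\}^L$, or a pair $(w,y)$ with $w\in\mathcal W$ and $y\in\{0,1\}^R$. A label for $u$ or $w$ selects one bit of the string, which we call the *answer*.

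A *tuple* is a sequence of $k-1$ queries. Given answers to them, the *color* of the tuple is the first index whose answer is $0$, or $k$ if all answers are $1$.

The hypergraph has $rQ$ copies of each tuple as its vertices. Their list is $[k]$ with the following colors removed:

- color $k$, if some query has the all-zero string;
- each color $i<k$ for which the $i$-th query has the all-one string.

Under any labels, the color of a tuple belongs to its list. In particular, the lists are nonempty.

**Edges.** Let $\mathbf e=(e_1,\dots,e_{k-1})\in E^{k-1}$, and write $e_i=(u_i,w_i)$ and $\pi_i=\pi_{e_i}$. Let $Z_{\mathbf e}$ be the set of tuples whose $i$-th query belongs to $u_i$ or $w_i$ for every $i$. Each $\mathbf a\in R^{k-1}$ colors $Z_{\mathbf e}$: the $i$-th query is answered using the label $a_i$ for $w_i$ and the label $\pi_i(a_i)$ for $u_i$.

Call a distribution on $Z_{\mathbf e}$ *$\varepsilon$-concordant* if, for every $\mathbf a$, some color has probability at least $1-\varepsilon$. For every $\mathbf e$, include as a hyperedge each set of $r$ copies of tuples in $Z_{\mathbf e}$ whose empirical distribution is $\varepsilon$-concordant. The construction takes polynomial time.

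**Completeness.** A labeling that satisfies all edges gives a list coloring of the vertices. By concordance, every hyperedge has at least $(1-\varepsilon)r$ vertices of one color.

### A.3 Soundness

Suppose the value is at most $s$, and fix a fractional list coloring $f$. Each tuple has $r$ copies whose vectors share a type. Choose such a type and call it the type of the tuple. We prove the following claim.

**Claim 4.** *For some $\mathbf e$ there is an $(\varepsilon/2)$-concordant distribution on $Z_{\mathbf e}$ under which the mean of $g^{\mathrm{type}}$ is $(1/k,\dots,1/k)$.*

The claim implies soundness. Round the distribution to multiples of $1/r$. This changes it by at most $|Z_{\mathbf e}|/r\le\varepsilon/2$ in total variation. Realize the rounded distribution by distinct copies that have the types of their tuples. These copies form a hyperedge, and the average of each entry of $f$ on it is at most $1/k+\varepsilon/2+\varepsilon/2$.

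**Step 1: the grid.** Fix $\mathbf e$ for now. A *word* $z$ has letters $z_{i,b}\in\{0,1\}$ and $z_{i,a}\in\{0,1,*\}$, for $i\in[k-1]$, $b\in L$ and $a\in R$. We call $i$ the *slot* of these coordinates. Define
$$\mathrm{val}(z)_{i,a}=\begin{cases}z_{i,a}&\text{if }z_{i,a}\ne*,\\ z_{i,\pi_i(a)}&\text{otherwise.}\end{cases}$$
For each $t\in\mathcal T$, the table below defines a product measure $\mu_t$ on words, a set of *active* coordinates, and a tuple *encoded* by the active letters. The rule for slot $i$ depends only on $t_i$.

| $t_i$ | $\Pr[z_{i,b}=1]$ | law of $z_{i,a}$ | active | $i$-th query |
|---|---|---|---|---|
| $0$ | $0$ | always $*$ | none | $(u_i,\mathbf 0)$ |
| $0<t_i\le T$ | $t_i/(2T)$ | always $*$ | $L$ | $(u_i,(z_{i,b})_b)$ |
| $T<t_i<2T$ | $1/2$ | $*$ with probability $2-t_i/T$, otherwise a uniform bit | $L\cup R$ | $(w_i,(\mathrm{val}(z)_{i,a})_a)$ |
| $2T\le t_i<3T$ | $1/2$ | $1$ with probability $(t_i-T)/(2T)$, otherwise $0$ | $R$ | $(w_i,(z_{i,a})_a)$ |
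| $3T$ | $1/2$ | always $1$ | none | $(w_i,\mathbf 1)$ |

Increasing $t_i$ by one changes each marginal by at most $\eta$ in total variation.

Let $\Omega_t$ be the product space of the active letters, keeping only values of positive probability. Each such value has probability at least $\alpha$, and both $0$ and $1$ are available in every active coordinate. Partition $\Omega_t$ into sets $A_{t,q}$ according to the type $q$ of the encoded tuple, and write $D_{t,q}=D_{A_{t,q}}$.

**Step 2: choosing the edges.** For each $t$, $q$ and $j\in[M]$, Lemma 3 gives a function $\psi_{t,q,j}$ with $\mathbb E|D_{t,q}-\psi_{t,q,j}|\le\delta_j$. It depends only on a set $J_{t,q,j}$ of at most $J(\alpha,\delta_j)$ active coordinates. Make these choices by a fixed rule that uses only $t$, $j$ and the set $A_{t,q}$.

Let $H_j$ be the union of all $J_{t,q,j'}$ with $j'\le j$, together with $(i,\pi_i(a))$ for each $(i,a)$ in this union with $a\in R$. Then $\emptyset=H_0\subseteq\dots\subseteq H_M$ and $|H_j|\le h_j$.

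Let $L_i\subseteq L$ consist of the labels $b$ such that $(i,b)$ lies in some $J_{t,q,j}$ with $t_i\le T$. Define $R_i\subseteq R$ in the same way from the grid points with $t_i\ge2T$. Both sets have size at most $h_M$.

Fix all edges of $\mathbf e$ other than $e_i$. By the table, $L_i$ is then determined by $u_i$ alone, and $R_i$ by $w_i$ alone. Labeling each vertex uniformly from its set, or arbitrarily if the set is empty, shows that
$$\Pr_{e_i}\big[\pi_i(R_i)\cap L_i\ne\emptyset\big]\le s\,h_M^2=1/k .$$
By a union bound over the $k-1$ slots, some $\mathbf e$ has $\pi_i(R_i)\cap L_i=\emptyset$ for all $i$. Fix this $\mathbf e$.

Define a word $\xi$ by $\xi_{i,b}=0$ for $b\in L_i$, $\xi_{i,b}=1$ for $b\in L\setminus L_i$, and $\xi_{i,a}=\xi_{i,\pi_i(a)}$ for $a\in R$. In slot $i$, the word $\xi$ is thus $0$ on $L_i$ and $1$ on $R_i$.

Write $z^H$ for $z$ with its letters in $H$ overwritten by those of $\xi$. On $\Omega_t$, overwriting a set $H\subseteq H_j$ has the same effect as conditioning on an event of probability at least $\alpha^{h_j}$. Hence
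$$\mathbb E\big|D_{t,q}(z^H)-\psi_{t,q,j+1}(z^H)\big|\le\delta\qquad\text{for all }H\subseteq H_j,\ 0\le j<M. \tag{3}$$

**Step 3: choosing a level.** Call $j\in\{0,\dots,M-1\}$ *good for $t$* if some type $q$ satisfies $\mathbb E\,\psi_{t,q,j+1}(z^{H_j})\le3\eta$, and *bad* otherwise. We show that fewer than $N$ levels are bad for any $t$.

Suppose $j_1<\dots<j_N$ are bad. For a random $z\in\Omega_t$, let
$$Y_\ell=\psi_{t,\langle\ell\rangle,j_\ell+1}\big(z^{H_{j_\ell}}\big),\qquad\ell=1,\dots,N .$$
Each $Y_\ell$ lies in $[0,1]$ and has mean above $3\eta$, so it exceeds $2\eta$ with probability at least $\eta$. It depends only on the letters of $z$ in $H_{j_\ell+1}\setminus H_{j_\ell}$. These sets are disjoint, so the $Y_\ell$ are independent. They therefore all exceed $2\eta$ with probability at least $\eta^N$.

By (3) and Markov's inequality, the probability that some $D_{t,\langle\ell\rangle}(z^{H_{j_\ell}})$ differs from $Y_\ell$ by more than $\eta$ is at most $N\delta/\eta=\eta^N/2$. So some $z$ satisfies $D_{t,\langle\ell\rangle}(z^{H_{j_\ell}})>\eta$ for all $\ell$. Along the sequence $(z^{H_{j_\ell}})_\ell$, each coordinate changes at most once. This contradicts Lemma 4.

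Since $M=N|\mathcal T|$, some level $j$ is good for every $t$. Fix it, and let $q(t)$ be a type witnessing this for $t$. By (3), $D_{t,q(t)}(z^{H_j})$ has mean at most $4\eta<1$. In particular, $A_{t,q(t)}$ is nonempty.

**Step 4: a balanced cell.** Put $G(t)=g^{q(t)}$. Some tuple encoded at $t$ has type $q(t)$, and $G(t)$ is supported on the list of that tuple. Therefore $G(t)_k=0$ when $t_i=0$, and $G(t)_i=0$ when $t_i=3T$.

Extend $G$ to $[0,3T]^{k-1}$ by multilinear interpolation on each unit cell. The continuous function $G_i-G_k$ is nonnegative on the face $t_i=0$ and nonpositive on the face $t_i=3T$. By the Poincaré–Miranda theorem, these $k-1$ functions have a common zero. So there are a cell $\prod_i[s_i,s_i+1]$ and a distribution $\lambda$ on its corners with
$$\sum_t\lambda_t\,g^{q(t)}=(1/k,\dots,1/k). \tag{4}$$

Define $H\subseteq H_j$ for this cell, one slot at a time:

- if $s_i<T$, keep the coordinates of $H_j$ in $\{i\}\times L_i$;
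- if $T\le s_i<2T$, keep all coordinates of $H_j$ in slot $i$;
- if $s_i\ge2T$, keep the coordinates of $H_j$ in $\{i\}\times R_i$.

For every corner $t$, the sets $H$ and $H_j$ have the same intersection with $J_{t,q(t),j+1}$, by the definition of $L_i$ and $R_i$. Goodness of $j$ and (3) therefore give
$$\mathbb E\,D_{t,q(t)}(z^H)\le4\eta. \tag{5}$$

Let $\mu'_t$ be the law of the whole word $z^H$, including its inactive letters, for $z\sim\mu_t$. It has the following property.

**(P)** *For $z$ in the support of $\mu'_t$, the $i$-th query encoded by $z$ at the corner $t$ has answer $\mathrm{val}(z)_{i,a_i}$ under $\mathbf a$.*

We check this case by case.

- If $t_i=0$, only letters in $L_i$ are overwritten in slot $i$, and they remain $0$. So $\mathrm{val}(z)$ is $0$ throughout the slot.
- If $0<t_i\le T$, the answer is $z_{i,\pi_i(a_i)}$. Either $z_{i,a_i}=*$, or $s_i=T$ and $(i,a_i)\in H$. In the latter case $(i,\pi_i(a_i))\in H$ too, and $\xi$ gives both coordinates the same value.
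- If $T<t_i<3T$, the property is immediate from the table.
- If $t_i=3T$, only letters in $R_i$ are overwritten in slot $i$, and they remain $1$.

**Step 5: the concordant distribution.** As $t$ ranges over the corners, the marginal of $\mu'_t$ on a given coordinate takes at most two values, and these are within $\eta$ in total variation. Normalize their pointwise minimum, and let $\mu^\circ$ be the product of the resulting distributions. Each marginal of each $\mu'_t$ is then a mixture of the marginal of $\mu^\circ$, with weight $1-\eta$, and a residual distribution. Consider the following experiment.

1. Draw $z^\circ\sim\mu^\circ$ and, independently, a corner $t\sim\lambda$.
2. Independently with probability $\eta$, resample each letter of $z^\circ$ from its residual distribution. Given $t$, the resulting word $z$ has law $\mu'_t$.
3. Draw $y\in A_{t,q(t)}$ from a distribution attaining $D_{t,q(t)}(z)$, and output the tuple that $y$ encodes at $t$.

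By (5), we can fix $z^\circ$ in the support of $\mu^\circ$ so that $\mathbb E[D_{t,q(t)}(z)\mid z^\circ]\le4\eta$. The corner $t$ still has law $\lambda$, and the output has type $q(t)$. By (4), the mean of $g^{\mathrm{type}}$ is uniform.

Now fix any $\mathbf a\in R^{k-1}$. A given letter changes in the second stage with probability at most $\eta$, and in the third with probability at most $4\eta$. So with probability at least $1-10k\eta\ge1-\varepsilon/2$, none of the $2(k-1)$ letters at $(i,a_i)$ and $(i,\pi_i(a_i))$ changes in either stage. By (P), the answers of the output are then $(\mathrm{val}(z^\circ)_{i,a_i})_i$, so its color is determined by $z^\circ$ and $\mathbf a$. Thus the output distribution is $(\varepsilon/2)$-concordant. This proves Claim 4 and Theorem 1. ∎

## B Proof of Theorem 3

Both reductions use two sites at distance $1$, each with a facility. The cost of a clustering is the number of points assigned away from their own site.

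### B.1 Part (a)

There is a $\delta>0$ for which it is NP-hard to distinguish 2-colorable 4-uniform hypergraphs from those in which every 2-coloring leaves at least a $\delta$ fraction of the edges monochromatic [Hås01]. Take such a hypergraph with $N$ edges and no isolated vertices. On its set of edges, build a constant-degree expander in which any two sets of size at least $\delta N/4$ are adjacent [Alo21].

Let $m=\lceil\log_2N\rceil$ be the common demand, and let $h=N^t$ for a large constant $t$. Place $2m$ copies of the vertex set at site $1$. For every choice of $m$ copies $j_1<\dots<j_m$, every expander walk $e_1,\dots,e_m$ and every site, place a block of $h$ clients at that site. Join these clients to the vertices of $e_\ell$ in copy $j_\ell$, for all $\ell$. The number of blocks is bounded by a polynomial in $N$ that does not depend on $t$.

If the hypergraph is 2-colorable, assign each copy according to the coloring and leave the clients in place. Each client has at least $m$ neighbors in its cluster, and each vertex has at least $h\ge m$. The cost is at most $8mN$.

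In the other case, consider any assignment. In each copy, at least $\delta N/2$ edges avoid one particular site. So there are a site $i$ and copies $j_1<\dots<j_m$ such that the set $S_\ell$ of edges avoiding $i$ in copy $j_\ell$ has size at least $\delta N/2$ for every $\ell$.

By induction, at least $\delta N/4$ members of $S_\ell$ end a walk through $S_1,\dots,S_\ell$, because a set of that size has fewer than $\delta N/4$ non-neighbors. So some block at site $i$ has no neighbor assigned to $i$. In a $\beta$-fair clustering all its clients must leave, at cost $h$.

For large $t$, the gap $h/(8mN)$ exceeds $n^{1-\varepsilon}$. Since $n=N^{O(1)}$, we have $m\ge c\log n$ for a constant $c>0$. ∎

### B.2 Part (b)

Take a Label Cover instance with $s<\beta^2/(32K)$, in which the vertices of $\mathcal W$ have degree $D$. Let $h$ be a sufficiently large integer of polynomial size, at least the size of the instance, with $2K|\mathcal U|h^3<\beta h^4/4$. Create the following points.

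- At site $1$, a clique $P$ of $h^4$ points, each with demand $h^4-1$.
- At site $1$, for each $u\in\mathcal U$ and $b\in L$, a clique $A_{u,b}$ of $h^3$ points, each with demand $h^3-1$.
- At site $1$, for each $w\in\mathcal W$ and $a\in R$, a set $B_{w,a}$ of $h$ blocks of $h$ points, each with demand $Dh^3$. These points are joined to all of $P$, and to all of $A_{u,\pi_e(a)}$ for every edge $e=(u,w)$.
- At site $2$, for each $w\in\mathcal W$, a set $C_w$ of $h$ blocks of $\lfloor\beta h^3/2\rfloor$ points, each with demand $h$. Its $j$-th block is joined completely to the $j$-th block of $B_{w,a}$ for every $a$.

All demands are at least $h=n^{\Omega(1)}$.

If a labeling satisfies every edge, move the sets $A_{u,b}$ and $B_{w,a}$ of the chosen labels to site $2$. The other sets $B_{w,a}$ are satisfied by $P$, and the clustering is fair. It costs $|\mathcal U|h^3+|\mathcal W|h^2\le2|\mathcal U|h^3$.

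Conversely, suppose a $\beta$-fair clustering costs at most $2K|\mathcal U|h^3<\beta h^4/4$. No point of $P$ moves, since it would need $\beta(h^4-1)$ others to move with it. For each $w$, some point of $C_w$ stays at site $2$. Hence there is a label $a_w$ such that some point of $B_{w,a_w}$ is assigned to site $2$. This point has at most $\beta h^3/2$ neighbors in $C_w$, so at least $\beta Dh^3/2$ of its neighbors in the cliques $A_{u,b}$ have moved.

Let $y_{u,b}$ be the fraction of $A_{u,b}$ that moves, and put $Y_u=\sum_by_{u,b}$. For a uniformly random edge $e=(u,w)$, biregularity gives
$$\mathbb E\,y_{u,\pi_e(a_w)}\ge\beta/2,\qquad\mathbb E\,Y_u\le2K .$$
At most a $\beta/4$ fraction of the edges have $Y_u>8K/\beta$. Label each $w$ by $a_w$. Label each $u$ by $b$ with probability $y_{u,b}/Y_u$, or arbitrarily if $Y_u=0$. The expected fraction of satisfied edges is at least
$$\frac{\beta}{8K}\Big(\frac\beta2-\frac\beta4\Big)=\frac{\beta^2}{32K}>s .$$
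A $(K,\beta)$-approximation therefore distinguishes value $1$ from value at most $s$. ∎
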